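# Conditional Polynomial Inapproximability of Tensor Spectral Norms at Large Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensor learning with the trace norm reduces to approximating the tensor spectral norm. For order $K$ and dimension $d$, simple algorithms achieve the ratio $d^{(K-2)/2}$, whereas known worst-case hardness results exclude only ratios $d^{o(1)}$. We prove that, under worst-case hypotheses, a ratio $d^{\Omega(K)}$ is unavoidable at every sufficiently large fixed order. For the $\ell_p$ spectral norm with $p$ sufficiently large, including $p=\infty$, we assume the standard Gap-ETH. For every $p\ge2$, including the Euclidean case, we assume a stronger, large-alphabet form of Gap-ETH. Under that form, the same bound holds for the optimal value of trace norm regularized least squares and for every efficiently computable norm used in place of the trace norm. The reduction stores an assignment in a permutation on far fewer points than the assignment has bits. An uncertainty principle and the polynomial Freiman–Ruzsa theorem then let us extract such a permutation from any good rank-1 tensor.

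## 1 Introduction

The tensor trace norm (TTN) is the natural convex surrogate for tensor rank, but it is not tractable. Cheng, Yu, Zhang, Xing and Schuurmans [1] showed that it can still be used. Through generalized conditional gradient, an algorithm that finds approximate maximizers for the dual tensor spectral norm (TSN) solves the regularized learning problem with the same ratio. Their slicing algorithm has ratio $d^{(K-2)/2}$, and sphere coverings save logarithmic factors [2]. They observed that further progress seemed to require new ideas. This raises a basic question: does the ratio have to be polynomial in the dimension at all?

Existing lower bounds do not answer it. Exact computation is NP-hard [3]. The exponential time hypothesis excludes ratios of about $\exp(\log^{1/2-\epsilon}d)$ [4, 5]. For the $\ell_\infty$ analogue, which measures the advantage over a random assignment in weighted linear equations modulo 2, ratios $2^{\log^{1-\epsilon}d}$ are quasi-NP-hard [6]. All these factors are $d^{o(1)}$. Polynomial lower bounds are known for particular relaxations [7] and under average-case low-degree conjectures [8]. To our knowledge, none was known at fixed order under a worst-case hypothesis.

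The usual way to amplify a gap cannot supply one. From an instance with $m$ constraints, one indexes coordinates by local assignments to sets of $m/t$ constraints, as in [9, 10, 11]. The gap is then $2^{\Theta(m/t)}$, but naming a set costs $\Theta((m/t)\log t)$ bits. The exponent of the ratio is therefore $O(1/\log t)$, and $t$ must be unbounded to exclude all polynomial running times.

Our aim is to remove this loss. We state the results in Section 3. In Section 4 we turn equations in an unknown permutation of $q$ points into a tensor of fixed order and dimension $9^q$, with a gap $2^{\Omega(q)}$. In Section 5 we show that such equations can express constraints on arbitrarily many bits per point, with no deterioration in the gap.

Several ingredients have precedents. The use of Weyl coefficients, additive combinatorics and uncertainty relations comes from stabilizer state testing [12, 13, 14]. The multiplication test is modeled on long code tests [15]. Encoding a coloring by a permutation, after guessing the color multiplicities, is an idea of Cygan et al. [16], and our marked expanders are a simple form of robustly self-ordered graphs [17].

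## 2 Preliminaries

Tensors $\mathcal A\in(\mathbb R^d)^{\otimes K}$ are given as dense rational arrays, and $K$ is a constant. We write $\mathcal A(u_1,\dots,u_K)=\langle\mathcal A,u_1\otimes\cdots\otimes u_K\rangle$ and
$$\|\mathcal A\|_{\mathrm{sp},p}=\max\{\mathcal A(u_1,\dots,u_K):\|u_i\|_p\le1\}.$$
The TSN is the case $p=2$, and the TTN $\|\cdot\|_{\rm tr}$ is its dual. The spectral norms are multiplicative under outer products and unchanged by padding with zeros.

For a function $f$ and a set $S$, the *mass* of $f$ on $S$ is $f(S)=\sum_{x\in S}f(x)$. The distance between two maps is the number of points where they differ. Constants hidden by $O(\cdot)$ are absolute unless we indicate otherwise.

We use four known facts.

* **Balog–Szemerédi–Gowers** [18]. Let $T\ge2$. If a finite set $A$ in an abelian group has at least $|A|^3/T$ solutions of $a_1+a_2=a_3+a_4$, then some $A_1\subseteq A$ satisfies $|A_1|\ge T^{-O(1)}|A|$ and $|A_1+A_1|\le T^{O(1)}|A_1|$.
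* **Polynomial Freiman–Ruzsa** [19]. If $A\subseteq\mathbb F_3^n$ is nonempty and $|A+A|\le T|A|$, then $A$ is covered by $(2T)^{O(1)}$ cosets of a subspace of size at most $|A|$.
* **Expanders** [20]. There is $h>0$ such that, for every prime $\ell$, the Cayley graph of $SL_2(\mathbb F_\ell)$ with the two elementary generators has at least $h|S|$ edges leaving each set $S$ of at most half the vertices.
* **Four-wise independence** [21]. In time polynomial in $D$, one can construct a uniform probability space $\Omega$ of size $O(D^2)$ carrying a four-wise independent uniform sign vector $\xi\in\{\pm1\}^D$.

The last fact lets us pass from $\ell_2$ to $\ell_p$. For $x:\Omega\to\mathbb R$, put $Qx=\mathbb E[x\xi]$. Then
$$\|Qx\|_2\le\|x\|_{L_2},\qquad \{Qx:\|x\|_\infty\le1\}\supseteq\{u:\|u\|_2\le 3^{-1/2}\}.\tag{1}$$
The first statement is Bessel's inequality. For the second, the set on the left has support function $\mathbb E|\langle\xi,y\rangle|$. Comparing second and fourth moments shows that this is at least $\|y\|_2/\sqrt3$.

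## 3 Hardness of Low-Rank Tensor Learning

**Definition 1.** An algorithm approximates a quantity $v\ge0$ within a factor $g$ if it outputs a number in $[v,gv]$ with probability at least $2/3$.

Call an instance with $m$ constraints *$\epsilon$-gapped* if either it is satisfiable, or every assignment violates at least $\epsilon m$ constraints. Its *degree* is the largest number of constraints containing one variable. Both hypotheses below concern randomized algorithms.

**Hypothesis 1 (Gap-ETH [9, 10]).** There are $\epsilon,\delta>0$ and $\Delta$ such that $\epsilon$-gapped 3-CNF formulas of degree at most $\Delta$ cannot be decided in time $O(2^{\delta m})$.

The degree bound costs no generality, by expander replacement [22]. A *2-CSP* has variables in an alphabet $\Sigma$ and arbitrary constraints on pairs of distinct variables.

**Hypothesis 2 (large-alphabet Gap-ETH).** There are $\epsilon,\delta>0$ such that the following holds for arbitrarily large fixed alphabets $\Sigma$. For some $\Delta$, the $\epsilon$-gapped 2-CSPs over $\Sigma$ of degree at most $\Delta$ cannot be decided in time $O(|\Sigma|^{\delta m})$.

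Hypothesis 2 says that exhaustive search is optimal up to a constant in the exponent, uniformly in the alphabet. It is a gap version, for fixed alphabets, of the $|\Sigma|^{\Omega(m)}$ bound that Marx [23] established up to a logarithmic factor in the exponent for exact problems with growing alphabets. It is not a standard assumption, and we do not know whether Gap-ETH implies it.

### 3.1 Main results

**Theorem 1.** *For every $\epsilon>0$ there are $K_0$ and $c>0$ with the following property. Suppose that, for some fixed $K\ge K_0$ and $p\in[2,\infty]$, a polynomial-time algorithm approximates $\|\cdot\|_{\mathrm{sp},p}$ on $(\mathbb R^d)^{\otimes K}$ within $d^{cK}$. Then there is $C$ such that, for every sufficiently large fixed alphabet and every fixed degree bound, $\epsilon$-gapped 2-CSPs can be decided in time*
$$O\big(|\Sigma|^{Cm/\log\log|\Sigma|}\big),$$
*where the leading constant may depend on the alphabet and the degree bound. In particular, no such algorithm exists under Hypothesis 2.*

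**Theorem 2.** *Assume Gap-ETH. There are $K_0$ and $c>0$ such that, for every fixed $K\ge K_0$ and $p\in[K_0,\infty]$, no polynomial-time algorithm approximates $\|\cdot\|_{\mathrm{sp},p}$ on $(\mathbb R^d)^{\otimes K}$ within $d^{cK}$.*

**Corollary 3.** *Assume Hypothesis 2. There are $K_0$ and $c>0$ such that the following hold for every fixed $K\ge K_0$.*

*(a) The optimal value of $\min_{\mathcal W}\ell(\mathcal W)+\lambda\|\mathcal W\|_{\rm tr}$ cannot be approximated within $d^{cK}$ in polynomial time, even for nonnegative, strongly convex quadratic losses $\ell$.*

*(b) No family of norms that can be evaluated to any precision in polynomial time approximates the TTN within $d^{cK}$.*

Thus, under Hypothesis 2, the exponent $(K-2)/2$ of slicing cannot be replaced by any $o(K)$. The proof of Corollary 3 is in Appendix C.

## 4 From Permutations to Tensors

Let $L$ and $R$ be disjoint sets of size $q$. Put $E=\mathbb F_3^{L\cup R}$ and $d=|E|=9^q$, and define
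$$B(y,y')=\sum_{i\in L}y_iy'_i-\sum_{j\in R}y_jy'_j.$$
Equip $G=E\times E$ with the symplectic form $B(a,b')-B(a',b)$ for $(a,b),(a',b')\in G$. A subspace of $E$ or $G$ is *isotropic* if the corresponding form vanishes identically on it. Its dimension is then at most $q$ or $2q$, respectively.

A *signed bijection* $\Pi$ consists of a bijection $\pi:L\to R$ and signs $\varepsilon_i$. It defines an isotropic subspace of dimension $q$:
$$H_\Pi=\{y\in E:y_{\pi(i)}=\varepsilon_iy_i\text{ for all }i\in L\}.$$
When all signs are positive we write $H_\pi$. The intended maximizers of our tensors are the unit vectors $u_\pi=3^{-q/2}\mathbf 1_{H_\pi}\in\mathbb R^E$. All proofs for this section are in Appendix A.

### 4.1 Restricting the maximization to subspaces

Let $\zeta=e^{2\pi i/3}$. For $x=(a,b)\in G$, define the unitary $P_x$ on $\mathbb C^E$ by $P_xe_y=\zeta^{B(b,y)}e_{y+a}$. Our building block is the real order-4 tensor
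$$\mathcal F_x(u_1,u_2,u_3,u_4)=\operatorname{Re}\big(\langle u_1,P_xu_2\rangle\,\overline{\langle u_3,P_xu_4\rangle}\big),$$
whose entries lie in $\{0,1,-\frac12\}$. For unit arguments, its absolute value is bounded by their *profile*
$$f(x)=|\langle u_1,P_xu_2\rangle|\,|\langle u_3,P_xu_4\rangle|.$$
Since $H_\pi$ equals its $B$-orthogonal complement, orthogonality of characters gives
$$\mathcal F_x(u_\pi,u_\pi,u_\pi,u_\pi)=\mathbf 1[x\in H_\pi\times H_\pi].\tag{2}$$

Let $\iota(V)$ be the largest cardinality of an isotropic subspace of $V\subseteq G$. Call a function $f\ge0$ *admissible* if $f(s+V)\le\iota(V)$ for all subspaces $V$ and all $s\in G$. Taking $V=0$ and $V=G$ shows that an admissible function satisfies $f\le1$ and $f(G)\le d$.

**Lemma 4.** *Every profile is admissible.*

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that the following holds. If $f,f',f''$ are admissible, $0<\theta\le\frac12$, and*
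$$\sum_{x,x'}f(x)f'(x')f''(x+x')\ge\theta d^2,$$
*then $f$ has mass at least $\theta^{C_0}d$ on a coset of an isotropic subspace.*

These lemmas adapt arguments from [13, 14]. We use them to make a tensor evaluate an arbitrary counting problem on the hidden subspace. For $\mathbf y=(y_1,\dots,y_k)\in E^k$, let $z_1,\dots,z_{2k}\in G$ list the points $(y_i,0)$ and $(0,y_i)$. Given $\Lambda\subseteq E^k$ and a positive integer $M$, define
$$\mathcal G_{\mathbf y}=d^{-2}\sum_{x,x'\in G}\mathcal F_x\otimes\mathcal F_{x'}\otimes\mathcal F_{x+x'}\otimes\bigotimes_{a=1}^{2k}\mathcal F_{x+z_a},\qquad \mathcal T=\sum_{\mathbf y\in\Lambda}\mathcal G_{\mathbf y}^{\otimes M}.\tag{3}$$
The tensor $\mathcal T$ has order $4M(2k+3)$. Its arguments come in groups of four, each with its own profile. By (2),
$$\mathcal T(u_\pi,\dots,u_\pi)=|\Lambda\cap H_\pi^k|.\tag{4}$$

**Proposition 6.** *Let $0<\theta\le\frac12$ and $\beta=\theta^{C_0}$. Suppose a tuple $\mathbf u$ of unit vectors satisfies $|\mathcal T(\mathbf u)|\ge2\theta^Md^k$. Then there are an isotropic $U\subseteq E$ and $s\in E^k$ with*
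$$|\Lambda\cap(s+U^k)|\ge\frac{(\beta/2)^{2k+1}}{2M}\,|\mathcal T(\mathbf u)|.$$
*Moreover, $U\times U$ lies in an isotropic $V\subseteq G$, and one of the profiles of $\mathbf u$ has mass at least $\beta d$ on a coset of $V$.*

The exponent $2k+1$ does not depend on $M$. We can therefore make the loss an arbitrarily small power of $d$ by increasing the order.

### 4.2 From subspaces to permutations

Let $\odot$ be the coordinatewise product, and let
$$\Lambda_0=\{(y,y',y\odot y'):y,y'\in E\}.$$
For isotropic $U$ we have $|\Lambda_0\cap(s+U^3)|\le|U|^2\le9^q$. Equality holds for $U=H_\pi$ and $s=0$. Near equality forces $U$ to be close to the subspace of a signed bijection.

**Lemma 7.** *For every $\eta>0$ there is $\gamma>0$ such that the following holds for large $q$. If $U\subseteq E$ is isotropic and $|\Lambda_0\cap(s+U^3)|\ge3^{2q-\gamma q}$ for some $s$, then $\dim(U\cap H_\Pi)\ge(1-\eta)q$ for some signed bijection $\Pi$.*

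The field matters here. Over $\mathbb F_3$, an isotropic vector with two nonzero coordinates must have one in $L$ and one in $R$.

### 4.3 Equations in a permutation

A *word* is an expression
$$w(\pi)=\alpha_2\,\pi^{-1}\alpha'_2\,\pi\,\alpha_1\,\pi^{-1}\alpha'_1\,\pi,$$
where $\alpha_1,\alpha_2$ are given permutations of $L$, and $\alpha_1',\alpha_2'$ are given permutations of $R$. For a system of four words, let $\operatorname{err}(\pi)$ be the sum, over the words, of the number of points moved by $w(\pi)$.

**Theorem 8.** *For every $\eta\in(0,\frac12)$ there is $K$ such that the following holds for large $q$. From a system of four words, one can compute in time $d^{O_\eta(1)}$ a tensor $\mathcal A\in(\mathbb R^E)^{\otimes K}$ with these properties.*

*(a) $\mathcal A(u_\pi,\dots,u_\pi)\ge0$ for all $\pi$, and it equals $1$ if $\operatorname{err}(\pi)=0$.*

*(b) $\|\mathcal A\|_{\mathrm{sp},2}\le3^{17\eta q}$.*

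*(c) If a tuple $\mathbf u$ of unit vectors satisfies $|\mathcal A(\mathbf u)|\ge3^{-\eta q}$, then there is a signed bijection $\Pi$ with $\operatorname{err}(\pi)\le36\eta q$. Moreover, one of the $K/4$ profiles of $\mathbf u$ has mass at least $3^{-3\eta q}d$ on a coset of $H_\Pi\times H_\Pi$.*

## 5 From Constraints to Permutations

### 5.1 Cell systems

A *cell system* consists of a finite set $L'$ partitioned into cells, a nonempty set of allowed permutations of each cell, and a permutation $\sigma$ of $L'$. A *configuration* is a permutation $X$ of $L'$ that acts on every cell by an allowed permutation. Its *cost* is the distance between $X\sigma$ and $\sigma X$. We may pad a system with singleton cells fixed by $\sigma$.

**Lemma 9.** *Fix a bound $b_0$ on the cell size. In polynomial time, one can pad a cell system to a set $L$ of size $q\le2|L'|+O_{b_0}(1)$ and construct polynomially many systems of four words with these properties.*

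*(a) If some configuration has cost zero, then one of the systems has a bijection with $\operatorname{err}(\pi)=0$.*

*(b) For every one of the systems and every $\pi$, some configuration has cost $O(\operatorname{err}(\pi))$.*

The constant in (b) is independent of $b_0$. The proof is in Appendix B.

To store symbols in cells, take a maximal set $\mathcal C_b$ of permutations of $b$ points with pairwise distance at least $b/2$. Each member excludes at most $2^b\lfloor b/2\rfloor!$ permutations, so
$$|\mathcal C_b|\ge(b/8)^{b/2}.\tag{5}$$
A point thus carries $\Omega(\log b)$ bits, at constant relative distance.

### 5.2 Proof of Theorem 1

Take an $\epsilon$-gapped 2-CSP with $m$ constraints and degree at most $\Delta$. By (5), we can encode $\Sigma^2$ injectively in $\mathcal C_b$ with $b=O(\log|\Sigma|/\log\log|\Sigma|)$.

Give each constraint two sets of $b$ points, one for each of its variables, and let $\sigma$ exchange them. The cell of a variable is the union of its sets, so it has size at most $b\Delta$. An allowed permutation chooses a value for the variable. On each of its sets, it acts by the codeword of a pair that satisfies that constraint and agrees with this value. If some cell has no allowed permutation, the instance is unsatisfiable and we stop.

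A satisfying assignment gives a configuration of cost zero. Conversely, any configuration defines an assignment. A constraint violated by this assignment has different codewords at its two ends, and contributes at least $b$ to the cost. So in the unsatisfiable case every configuration costs at least $\epsilon bm$.

Apply Lemma 9. For large $m$ we have $2bm\le q\le5bm$, and in the unsatisfiable case $\operatorname{err}(\pi)=\Omega(\epsilon q)$ for every system and every $\pi$. Apply Theorem 8 with $\eta$ a sufficiently small multiple of $\epsilon$, and let $K_0$ be the resulting order. Neither $\eta$ nor $K_0$ depends on $\Sigma$ or $\Delta$. If the instance is satisfiable, one of the resulting tensors has TSN at least $1$. Otherwise all have TSN below $3^{-\eta q}=d^{-\eta/2}$.

For $K\ge K_0$, take the outer product of $\lfloor K/K_0\rfloor$ copies of each tensor, and fill the remaining modes with a basis vector. With $c=\eta/(16K_0)$, the two cases become
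$$\text{some tensor has TSN}\ge1,\qquad\text{or}\qquad\text{all have TSN}\le d^{-4cK}.\tag{6}$$

For $p>2$, also compose every mode with $Q$. The new dimension is $d'=O(d^2)$. By (1), the bounds in (6) become $3^{-K/2}$ and $d^{-4cK}$, both multiplied by the known factor $(d')^{-K/p}$. Their ratio exceeds $(d')^{cK}$ for large $m$.

The assumed algorithm, with its error probability reduced by repetition, therefore decides the instance. The total time is $\mathrm{poly}(m)\,2^{O(bm)}$. The constant in the exponent depends on $\epsilon$, $K$ and the algorithm, but not on $\Sigma$ or $\Delta$. This is the claimed bound. ∎

### 5.3 Ordinary Gap-ETH

For a Boolean formula, we store many variables in each codeword. We cannot then afford points for all the clauses, so we test a random sample. Some modes of the tensor commit to the assignment. The others supply, for each sample, a permutation that reads and checks the sampled bits.

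A Euclidean vector could put all its weight on one favorable sample. A large $p$ prevents this, which is why Theorem 2 needs it. The details are in Appendix B.

## 6 Conclusion

We obtained polynomial inapproximability for tensor spectral norms of large fixed order from worst-case hypotheses, with an exponent linear in the order. Two limitations remain. The order $K_0$ is large and the constant $c$ is small, so we say nothing about order three or the best exponent. Also, the Euclidean case uses Hypothesis 2, and we have not derived it from ordinary Gap-ETH. Theorem 8 and Lemma 9 are unconditional, so other hardness results for cell systems would transfer in the same way.

## References

[1] H. Cheng, Y. Yu, X. Zhang, E. Xing, and D. Schuurmans. Scalable and sound low-rank tensor learning. In *AISTATS*. 2016.

[2] S. He, H. Hu, B. Jiang, and Z. Li. Approximating tensor norms via sphere covering: Bridging the gap between primal and dual, 2023. ArXiv:2302.14219.

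[3] C. J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *Journal of the ACM*, 2013.

[4] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *Journal of the ACM*, 2013.

[5] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*. 2012.

[6] J. Håstad and S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms*, 2004.

[7] V. Bhattiprolu, V. Guruswami, and E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. In *RANDOM*. 2017.

[8] R. Tang, Y. Han, and A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation, 2026. ArXiv:2604.00966.

[9] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

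[10] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*. 2017.

[11] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*. 2017.

[12] D. Gross, S. Nezami, and M. Walter. Schur–Weyl duality for the Clifford group with applications. *Communications in Mathematical Physics*, 2021.

[13] S. Arunachalam, S. Bravyi, and A. Dutt. A note on polynomial-time tolerant testing stabilizer states. Preprint, 2024.

[14] Z. Bao, P. van Dordrecht, and J. Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. In *STOC*. 2025.

[15] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM Journal on Computing*, 1998.

[16] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 2017.

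[17] O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. In *CCC*. 2021.

[18] T. Tao and V. Vu. *Additive Combinatorics*, Section 2.5. Cambridge University Press, 2006.

[19] W. T. Gowers, B. Green, F. Manners, and T. Tao. Marton's conjecture in abelian groups with bounded torsion, 2024. ArXiv:2404.02244.

[20] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[21] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

[22] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

[23] D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

[24] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

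## A Proofs omitted in Section 4

**Proof of Lemma 4.** By Cauchy–Schwarz, it suffices to treat $f(x)=|\langle u,P_xv\rangle|^2$ for complex unit vectors $u,v$. Direct calculation gives
$$P_{(a,b)}P_{(a',b')}=\zeta^{B(b,a')}P_{(a+a',b+b')}.$$
Write $V=V_0\oplus V_1$, where $V_0$ is the radical of the form on $V$ and $V_1$ is nondegenerate of dimension $2j$. Then $\iota(V)=3^j|V_0|$.

The operators $P_x$, $x\in V_1$, are orthogonal in the trace inner product. They span a unital $*$-algebra of dimension $9^j$, whose center is trivial by nondegeneracy. After a unitary change of basis, this algebra is $M_{3^j}(\mathbb C)\otimes I$. Summing over an orthogonal unitary basis of the first factor gives
$$\sum_{x\in V_1}P_xvv^*P_x^*=3^j\,I\otimes\operatorname{tr}_1(vv^*)\preceq3^jI,$$
where $\operatorname{tr}_1$ is the partial trace. Replacing $v$ by $P_sv$ shows that $f$ has mass at most $3^j$ on every coset of $V_1$. A coset of $V$ is a union of $|V_0|$ such cosets. ∎

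**Proof of Lemma 5.** Let $A,A',A''$ be the sets where $f,f',f''$ are at least $\theta/6$. Each has size at most $6d/\theta$. Terms with a factor below $\theta/6$ contribute at most $\theta d^2/2$. Hence at least $\theta d^2/2$ pairs in $A\times A'$ have their sum in $A''$. In particular, $|A|\ge\theta^2d/12$.

Let $\mathsf E(A,A')$ count the solutions of $a_1+a_1'=a_2+a_2'$ with $a_i\in A$ and $a_i'\in A'$. Two applications of Cauchy–Schwarz give
$$\mathsf E(A,A')\ge\frac{(\theta d^2/2)^2}{|A''|},\qquad \mathsf E(A,A')^2\le\mathsf E(A,A)\,|A'|^3.$$
Thus $\mathsf E(A,A)\ge\theta^{O(1)}|A|^3$. The Balog–Szemerédi–Gowers and polynomial Freiman–Ruzsa theorems give a subspace $V$ with $|V|\le6d/\theta$ and a coset containing $\theta^{O(1)}d$ elements of $A$.

The mass of $f$ on this coset is at least $\theta^{O(1)}d$. By admissibility, $V$ has an isotropic subspace of at least that size, and hence of index $\theta^{-O(1)}$. One of its cosets has the required mass. ∎

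**Proof of Proposition 6.** In the $i$-th copy of $\mathcal G_{\mathbf y}$, replace each factor $\mathcal F_x$ by the profile of its arguments. This gives an upper bound on the absolute value of that copy, of the form
$$g_i(\mathbf y)=d^{-2}\sum_{x,x'}f(x)f'(x')f''(x+x')\prod_{a=1}^{2k}h_a(x+z_a).$$
By Lemma 4, $0\le g_i\le1$. Put $\Lambda^{(i)}=\{\mathbf y\in\Lambda:g_i(\mathbf y)\ge\theta\}$. Then
$$|\mathcal T(\mathbf u)|\le\theta^Md^k+\sum_{i=1}^M|\Lambda^{(i)}|.$$
Fix $i$ with $|\Lambda^{(i)}|\ge|\mathcal T(\mathbf u)|/(2M)$, and let $\mathbf y$ be uniform in $\Lambda^{(i)}$.

The function $\phi(x)=f(x)\,\mathbb E_{\mathbf y}\prod_ah_a(x+z_a)$ is admissible, because $\phi\le f$. Lemma 5, applied to $\phi,f',f''$, gives an isotropic $V$ and a point $x_0$ with $f(x_0+V)\ge\phi(x_0+V)\ge\beta d$.

The random variable $\sum_{x\in x_0+V}f(x)\prod_ah_a(x+z_a)$ lies in $[0,d]$ and has mean at least $\beta d$. It is therefore at least $\beta d/2$ with probability at least $\beta/2$. On that event,
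$$h_a(x_0+z_a+V)\ge\beta d/2\quad\text{for every }a.$$
Each $h_a$ has at most $2/\beta$ cosets of such mass. So at least a $(\beta/2)^{2k+1}$ fraction of $\Lambda^{(i)}$ shares all the cosets $z_a+V$. These tuples lie in a single coset of $U^k$, where
$$U=\{y\in E:(y,0)\in V,\ (0,y)\in V\}.$$
Finally, $U$ is isotropic because the symplectic product of $(y,0)$ and $(0,y')$ is $B(y,y')$. ∎

**Proof of Lemma 7.** The hypothesis gives $\dim U\ge q-\gamma q/2$. By Witt's theorem, $U$ lies in an isotropic subspace $\bar U$ of dimension $q$. Choose a set $I$ of $q$ coordinates onto which $\bar U$ projects bijectively, and let $J$ be its complement. Then $\bar U=\{(z,Az):z\in\mathbb F_3^I\}$ for a $J\times I$ matrix $A$. Isotropy says that $D_I+A^{\top}D_JA=0$ for diagonal sign matrices $D_I,D_J$. Hence $A$ is invertible.

*Many submatrices have low rank.* Write $s=(s_1,s_2,s_3)$, and take $y$ uniformly from $s_1+\bar U$. The number of $y'\in s_2+\bar U$ with $y\odot y'\in s_3+\bar U$ is at most $3^{q-\operatorname{rank}C_y}$, where
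$$(C_y)_{ji}=(y_j-y_i)A_{ji}.$$
Thus $\mathbb E\,3^{-\operatorname{rank}C_y}\ge3^{-\gamma q}$. With $r=\lceil\gamma q\rceil$, the event $\operatorname{rank}C_y\le r$ has probability at least $3^{-r-1}$.

Let $S\subseteq I$ and $S'\subseteq J$ be the sets where $y$ vanishes. Unconditionally, $S$ contains each index independently with probability $1/3$. On the event above, both $A[J\setminus S',S]$ and $A[S',I\setminus S]$ have rank at most $r$. The rows of $A$ are independent, so the second bound gives $|S'|\le|S|+r$.

*One correction works for many $y$.* On the same event, take a largest nonsingular submatrix $A[J_0,I_0]$ of $A[J\setminus S',S]$, possibly empty, and set
$$A'=A-A[J,I_0]\,A[J_0,I_0]^{-1}A[J_0,I].$$
Then $\operatorname{rank}(A-A')\le r$ and $A'[J\setminus S',S]=0$. There are at most $N_r^2$ choices of $(I_0,J_0)$, where $N_r=\sum_{j\le r}\binom qj$. Let $\mathcal N(S)$ be the set of rows in which $A'$ has a nonzero entry in some column of $S$. For some fixed $A'$,
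$$\Pr\big[|\mathcal N(S)|\le|S|+r\big]\ge3^{-r-1}N_r^{-2}.\tag{7}$$

*The corrected matrix is nearly monomial.* Since $\operatorname{rank}A'\ge q-r$, there is a bijection $\tau:I\to J$ with $A'_{\tau(i),i}\ne0$ for all but $r$ indices. Call $(i,i')$ an arc if $i\ne i'$ and $A'_{\tau(i'),i}\ne0$. Take a maximal family of vertex-disjoint arcs, and let $\nu$ be its size.

Let $Z$ count the arcs in this family with $i\in S$ and $i'\notin S$. Then $Z$ is binomial with parameters $\nu$ and $2/9$, and $|\mathcal N(S)|\ge|S|-r+Z$. The probability in (7) is therefore at most
$$\Pr[Z\le2r]\le4^r\,\mathbb E2^{-Z}=4^r(8/9)^\nu.$$
For small $\gamma$ and large $q$, this gives $\nu=O(\gamma\log(1/\gamma))\,q$.

Let $A''$ keep only the entries of $A'$ in the positions $(\tau(i),i)$. By maximality, all other nonzero entries lie in a fixed set of $2\nu$ rows and $2\nu$ columns. Hence
$$\rho:=\operatorname{rank}(A-A'')\le r+4\nu.$$

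*The pairs cross from $L$ to $R$.* The graph of $A''$ has the $B$-orthogonal basis $e_i+A''_{\tau(i),i}e_{\tau(i)}$, $i\in I$. It meets the isotropic space $\bar U$ in codimension $\rho$, so $B$ has rank at most $2\rho$ on it. All but $2\rho$ of the basis vectors are therefore isotropic. Each of these has one nonzero coordinate in $L$ and one in $R$. Extend the resulting signed matching to a signed bijection $\Pi$. Then
$$\dim(U\cap H_\Pi)\ge q-3\rho-\gamma q/2,$$
which is at least $(1-\eta)q$ when $\gamma$ is small enough. ∎

**Proof of Theorem 8.** For a word $w$, let $\Lambda_w\subseteq E^4$ be the subspace defined, for all $i\in L$ and $j\in R$, by
$$y^{(2)}_{\alpha_1'(j)}=y^{(1)}_j,\qquad y^{(3)}_{\alpha_1(i)}=y^{(2)}_i,\qquad y^{(4)}_{\alpha_2'(j)}=y^{(3)}_j,\qquad y^{(1)}_{\alpha_2(i)}=y^{(4)}_i.$$
An element of $\Lambda_w\cap H_\Pi^4$ is determined by the restriction of $y^{(1)}$ to $L$, and it satisfies $y^{(1)}_{w(\pi)(i)}=\pm y^{(1)}_i$. The dimension of this intersection is thus at most the number of cycles of $w(\pi)$. That number is at most $q-e_w/2$, where $e_w$ is the number of moved points. If $w(\pi)$ is the identity and all signs are positive, the dimension is exactly $q$.

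Take $\gamma$ from Lemma 7, and put
$$\kappa=\lceil13/\gamma\rceil,\qquad\Lambda=\Lambda_0^\kappa\times\prod_w\Lambda_w,\qquad k=3\kappa+16,\qquad Z=3^{(2\kappa+4)q}.$$
Set $\vartheta=\eta/(2C_0(2k+1))$, $\theta=3^{-\vartheta q}$ and $M=\lceil2k/\vartheta\rceil$. Define $\mathcal A=\mathcal T/Z$, with $\mathcal T$ as in (3). Its order depends only on $\eta$, and (3) computes it in time $d^{O_\eta(1)}$. Part (a) follows from (4).

Suppose $|\mathcal A(\mathbf u)|\ge3^{-\eta q}$. Since $\theta^Md^k\le1$, Proposition 6 applies. For large $q$ it gives $U$ and $s$ with
$$Z^{-1}|\Lambda\cap(s+U^k)|\ge3^{-\eta q}|\mathcal A(\mathbf u)|>3^{-q}.\tag{8}$$
The count on the left factors over the $\kappa+4$ tests. Each word contributes at most $|U|^4\le3^{4q}$. If every copy of $\Lambda_0$ contributed less than $3^{2q-\gamma q}$, the left side would be at most $3^{12q-\kappa\gamma q}\le3^{-q}$, contradicting (8). So Lemma 7 gives $\Pi$ with $\dim(U\cap H_\Pi)\ge(1-\eta)q$.

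Now $U\cap H_\Pi$ has codimension at most $\eta q$ in $U$. Each word therefore contributes at most
$$|\Lambda_w\cap U^4|\le3^{q-e_w/2+4\eta q},$$
and each copy of $\Lambda_0$ contributes at most $9^q$. By (8),
$$|\mathcal A(\mathbf u)|\le3^{17\eta q-\operatorname{err}(\pi)/2}.$$
This proves (b) and the bound on $\operatorname{err}(\pi)$ in (c).

Finally, $(U\cap H_\Pi)^2$ has index at most $3^{2\eta q}$ in the isotropic space $V$ of Proposition 6, and $\beta\ge3^{-\eta q}$. So one of the profiles has mass at least $3^{-3\eta q}d$ on a coset of $(U\cap H_\Pi)^2$, and hence on a coset of $H_\Pi^2$. ∎

## B Proofs omitted in Section 5

**Proof of Lemma 9.** Classify the cells into *kinds*, according to their size and their allowed permutations under a fixed ordering of their points. We also permit a one-bit flag to distinguish kinds. There are $O_{b_0}(1)$ kinds.

*Blocks.* Let $\Gamma=SL_2(\mathbb F_\ell)$, with generators $g_1,g_2$ and order $n\ge2b_0$ sufficiently large in terms of $b_0$. Pack cells of the same kind into blocks of $n$ points, padding with singletons. All but one block of each kind are at least half full, which gives the bound on $q$.

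The *type* of a block is its kind together with its number of cells. There are $O_{b_0}(n)$ possible types. Identify each block with $\Gamma$, using the same layout for blocks of equal type. Points of $L$ are now pairs $(v,x)$, where $v$ is a block and $x\in\Gamma$. Let $R$ be a copy of $L$.

*Marks.* Choose a set $F_\tau\subseteq\Gamma$ for each possible type so that
$$|F_\tau\,\triangle\,F_{\tau'}g^{-1}|\ge n/10\quad\text{whenever }(\tau',g)\ne(\tau,1).\tag{9}$$
Independent uniformly random sets work. For $\tau\ne\tau'$, the left side is binomial with parameters $n$ and $1/2$. For $\tau=\tau'$ and $g\ne1$, use at least $n/3$ disjoint pairs $\{x,xg\}$. In either case (9) fails with probability $e^{-\Omega(n)}$, and there are only $O_{b_0}(n^3)$ conditions.

We may also assume that each complement has at least two points. Let $\mu_\tau$ be a permutation of $\Gamma$ with fixed-point set exactly $F_\tau$, and let $\mu$ act on each block of $L$ and $R$ according to its type. All these choices depend only on $b_0$.

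*Words.* A *table* $T$ is a configuration on $R$. Choose one table from each class under reordering blocks of equal type. A class is specified by a constant number of multiplicities, so there are polynomially many. Let $g_1,g_2$ act on all blocks by left multiplication. For each chosen table, use the four words
$$g_1^{-1}\pi^{-1}g_1\pi,\qquad g_2^{-1}\pi^{-1}g_2\pi,\qquad\mu^{-1}\pi^{-1}\mu\pi,\qquad\sigma^{-1}\pi^{-1}T^{-1}\pi\,\sigma\,\pi^{-1}T\pi.$$
If $X$ has cost zero, then $X=\pi^{-1}T\pi$ for some chosen table and some $\pi$ that only reorders blocks of equal type. All four words are then the identity, which proves (a).

*Decoding.* Let $\pi$ be arbitrary. If $\pi(v,x)=(v',x')$, give $(v,x)$ the color $(v',x^{-1}x')$. If the word for $g_j$ fixes $(v,x)$, then $(v,x)$ and $(v,g_jx)$ have the same color. Choose a most frequent color in each block. Every other color occupies at most half of the block, so expansion shows that only $O(\operatorname{err}(\pi))$ points in total have other colors.

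Suppose a block of type $\tau$ has chosen color $(v',g)$, where $v'$ has type $\tau'$. Call the block *good* if $(\tau',g)=(\tau,1)$. If it is not good, then by (9) at least $n/10$ points $x$ satisfy exactly one of $x\in F_\tau$ and $xg\in F_{\tau'}$. Each such point either has another color or is moved by the third word. Thus the blocks that are not good contain $O(\operatorname{err}(\pi))$ points in total.

Call a point *regular* if it has the chosen color of a good block. Define a configuration $X$ by copying the action of $T$ on $v'$ to each good block $v$, and by making arbitrary allowed choices elsewhere. If $i$ and $X(i)$ are both regular, then $\pi X(i)=T\pi(i)$. We have shown:

$$\begin{gathered}\pi\text{ preserves block types outside }O(\operatorname{err}(\pi))\text{ points, and}\\ X\text{ is within distance }O(\operatorname{err}(\pi))\text{ of }\pi^{-1}T\pi.\end{gathered}\tag{10}$$

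By the fourth word, $\pi^{-1}T\pi$ commutes with $\sigma$ outside $\operatorname{err}(\pi)$ points. Hence $X$ has cost $O(\operatorname{err}(\pi))$. ∎

**Proof of Theorem 2.** Take $\epsilon,\delta,\Delta$ from Gap-ETH. We first fix a sufficiently small $\eta>0$, depending only on $\epsilon$ and $\Delta$. Let $K_1$ be the order given by Theorem 8. We then take $b$ large, and finally $m$ large.

Put $t=\lfloor\log_2|\mathcal C_b|\rfloor$. Split the variables of the formula into $m'=\lceil3m/t\rceil$ *packs* of size $t$, adding unused variables if necessary. Encode the assignments to a pack injectively in $\mathcal C_b$. By (5),
$$q_0:=bm'=O(m/\log b),$$
so we may assume $q_0\le m$. A *sample* is a set of $q_0$ clauses.

*Step 1: few samples suffice.* Suppose the formula is unsatisfiable. Say that a sample *misses* an assignment $a$ if there is a set $\mathcal P$ of packs such that:

* at most $\epsilon m/2$ clauses contain a variable from $\mathcal P$; and
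* the sample has at most $\epsilon q_0/4$ clauses that are violated by $a$ and avoid $\mathcal P$.

For fixed $\mathcal P$ satisfying the first condition, at least $\epsilon m/2$ violated clauses avoid $\mathcal P$. By the Chernoff bound for sampling without replacement, a uniform sample misses $a$ with probability at most
$$2^{m'}e^{-\epsilon q_0/16}\le\rho:=e^{-\epsilon q_0/20}.$$
Draw $N=\lceil m^2/\rho\rceil$ independent samples. There are at most $2^{4m}$ assignments, so with probability at least $1-2^{4m}e^{-m^2/3}$, each is missed by at most $2\rho N$ samples. In the unsatisfiable case we assume this event. From now on, $r$ ranges over the $N$ samples.

*Step 2: a cell system for each sample.* Use three sorts of cells.

* Each pack has a *commitment cell* of $b$ points. Its allowed permutations are the codewords of assignments to the pack.
* Each pack has a *reader cell*, consisting of $b$ points and a pair of points for each occurrence of one of its variables in $r$. An allowed permutation acts on the $b$ points by the codeword of an assignment, and swaps a pair exactly when its variable is true.
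* Each clause of $r$ has a cell with a pair of points for each occurrence. The allowed swap patterns are those that satisfy the clause.

Let $\sigma$ exchange each commitment cell with the $b$ points of its reader, and exchange the two pairs belonging to each occurrence. Cells have size at most $b+2t\Delta$, and there are at most $14q_0$ points.

Apply the construction of Lemma 9, flagging the commitment cells as a separate kind. Then $q_0\le q\le30q_0$. The blocks split as $L=L_0\cup L_1$ and $R=R_0\cup R_1$, where $L_0,R_0$ hold the commitments and do not depend on $r$. Accordingly, a table is a pair $(T_0,T_1)$, and $\mathbb R^E=\mathbb R^{E_0}\otimes\mathbb R^{E_1}$. Write $d_i=|E_i|$.

We try each of the polynomially many choices of $T_0$. Having fixed it, let $\mathcal A_r$ be the sum, over $T_1$, of the tensors from Theorem 8.

If the formula is satisfiable, one satisfying assignment gives configurations of cost zero for all $r$, with the same restriction to $L_0$. By Theorem 8(a), for some $T_0$ there are unit vectors $u$ and $u_r$ with
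$$\mathcal A_r(u\otimes u_r,\dots,u\otimes u_r)\ge1\quad\text{for all }r.\tag{11}$$

*Step 3: the shared vectors determine a short list.* Suppose the formula is unsatisfiable, and fix unit vectors $v_1,\dots,v_{K_1}\in\mathbb R^{E_0}$. Let $\beta=3^{-C_1\eta q_0}$, where $C_1$ is a large absolute constant.

For each of the $K_1/4$ profiles $f_0$ of these vectors, call a signed bijection $\Pi_0:L_0\to R_0$ *heavy* if $f_0$ has mass at least $\beta d_0$ on a coset of $H_{\Pi_0}^2$. Take a maximal family of heavy bijections whose subspaces satisfy $|H\cap H'|^2\le\beta^2d_0/4$ pairwise.

This family has fewer than $j=\lceil2/\beta\rceil$ members. Otherwise, since $f_0\le1$, inclusion–exclusion would give $f_0$ total mass at least
$$j\beta d_0-\binom j2\beta^2d_0/4>d_0.$$
If two signed bijections have underlying maps at distance $e$, counting cycles gives $|H\cap H'|^2\le3^{-e}d_0$. By maximality, every heavy bijection is therefore within distance $O(\eta q_0)$ of a member $\pi^*$ of the family.

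For each member $\pi^*$, define an assignment $a^*$ by decoding $(\pi^*)^{-1}T_0\pi^*$ to a nearest allowed codeword on each commitment cell. Over all profiles, this gives a list of at most $K_1/\beta$ assignments. The list does not depend on $r$.

*Step 4: a successful sample misses the list.* Call $r$ *successful* if one of the summands of $\mathcal A_r$ has absolute value at least $3^{-\eta q}$ at $(v_i\otimes v_i')_{i\le K_1}$, for some unit vectors $v_i'$.

For such $r$, Theorem 8(c) gives $\Pi$ with $\operatorname{err}(\pi)=O(\eta q_0)$. It also gives a profile with mass $3^{-O(\eta q_0)}d_0d_1$ on a coset of $H_\Pi^2$. This profile factors as $f_0\otimes f_1$, because the operators $P_x$ factor.

By (10), changing $\Pi$ at $O(\eta q_0)$ points makes it a union of signed bijections $\Pi_0:L_0\to R_0$ and $\Pi_1:L_1\to R_1$. The old and new subspaces intersect in codimension $O(\eta q_0)$. So the profile has mass $3^{-O(\eta q_0)}d_0d_1$ on a coset of $H_{\Pi_0}^2\times H_{\Pi_1}^2$. Since $f_1$ has total mass at most $d_1$, the bijection $\Pi_0$ is heavy once $C_1$ is large enough.

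Let $\pi^*$ be a nearby member of the family, and let $X$ be the configuration in (10). Then $X$ has cost $O(\eta q_0)$, and on $L_0$ it is within distance $O(\eta q_0)$ of $(\pi^*)^{-1}T_0\pi^*$.

A commitment that differs from $a^*$ accounts for at least $b/4$ of this distance. A reader that differs from its commitment contributes at least $b$ to the cost. So the readers agree with $a^*$ outside a set $\mathcal P$ of $O(\eta m')$ packs, which meets $O(\eta\Delta m)$ clauses.

Every clause of $r$ that avoids $\mathcal P$ and is violated by $a^*$ contributes to the cost. There are thus $O(\eta q_0)$ such clauses. For small $\eta$, this means that $r$ misses $a^*$. Consequently, the fraction of successful samples is at most
$$2\rho K_1/\beta\le e^{-\epsilon q_0/30}.$$

Let $\operatorname{val}_r$ be the maximum of $|\mathcal A_r(v_1\otimes v_1',\dots,v_{K_1}\otimes v'_{K_1})|$ over unit vectors $v_i'$. Using Theorem 8(b) on the successful samples gives
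$$\mathbb E_r\operatorname{val}_r^2\le\mathrm{poly}(m)\big(3^{-2\eta q_0}+e^{-\epsilon q_0/30}\,3^{O(\eta q_0)}\big)\le3^{-\eta q_0}.\tag{12}$$

*Step 5: one tensor.* Pad all the spaces $\mathbb R^{E_0}$ and $\mathbb R^{E_1}$ to dimension $D=9^{30q_0}$, and take $Q$ from (1). For $x\in\mathbb R^{[N]\times\Omega}$, let $x_r$ be its $r$-th row, and put $\bar x=\mathbb E_rx_r$. Define a tensor of order $K_0=2K_1$ by
$$\mathcal B(x_1,\dots,x_{K_1},x_1',\dots,x'_{K_1})=\mathbb E_r\,\mathcal A_r\big(Q\bar x_1\otimes Qx'_{1,r},\dots,Q\bar x_{K_1}\otimes Qx'_{K_1,r}\big).$$
Its dimension is $N|\Omega|=2^{O(q_0)}$. Measure its arguments in the $L_p$ norm of the uniform distribution. This changes $\|\mathcal B\|_{\mathrm{sp},p}$ only by a known factor.

In the satisfiable case, (1) and (11) show that the norm is at least $3^{-K_1}$ for some $T_0$. In the unsatisfiable case, let $p\ge2K_1$ and let all arguments have norm at most one. Then $\|Q\bar x_i\|_2\le1$. If one of these vectors is zero, so is the value of $\mathcal B$. Otherwise take the $v_i$ to be their normalizations. Hölder's inequality and (12) give
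$$|\mathcal B|\le\mathbb E_r\Big[\operatorname{val}_r\prod_i\|x'_{i,r}\|_{L_2}\Big]\le\big(\mathbb E_r\operatorname{val}_r^2\big)^{1/2}\prod_i\|x_i'\|_{L_{2K_1}}\le3^{-\eta q_0/2}.$$

The gap is thus at least a fixed positive power of the dimension, and neither this power nor $K_0$ depends on $b$. Outer products, as in Section 5.2, give a gap exceeding $d^{cK}$ for all $K\ge K_0$, where $d$ now denotes the dimension of $\mathcal B$ and $c>0$ is independent of $b$.

A polynomial-time approximation within $d^{cK}$ would decide the formula in time $\mathrm{poly}(m)\,2^{C m/\log b}$, with $C$ independent of $b$. For $b$ large enough this is $O(2^{\delta m})$, contradicting Gap-ETH. ∎

## C Consequences for learning

**Proof of Corollary 3.** We use the tensors in (6).

(a) Choose a rational $\lambda\in[d^{-4cK},2d^{-4cK}]$, and let
$$\ell(\mathcal W)=(\langle\mathcal A,\mathcal W\rangle-1)^2+\lambda\|\mathcal W\|_F^2.$$
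If $\|\mathcal A\|_{\mathrm{sp},2}\ge1$, some rank-1 tensor has $\langle\mathcal A,\mathcal W\rangle=1$ and $\|\mathcal W\|_F=\|\mathcal W\|_{\rm tr}\le1$. The optimal value is then at most $2\lambda$.

If $\|\mathcal A\|_{\mathrm{sp},2}\le d^{-4cK}$, put $s=\langle\mathcal A,\mathcal W\rangle$. Duality gives $\lambda\|\mathcal W\|_{\rm tr}\ge|s|$, so the objective is at least $(s-1)^2+|s|\ge3/4$. The ratio between the two cases exceeds $d^{cK}$ for large $d$.

(b) Such a norm is within polynomial factors of the Frobenius norm, and its unit ball has a polynomial-time weak membership oracle. The ellipsoid method [24] therefore computes its dual norm within a factor of two. This approximates the TSN within $2d^{cK}$, which separates the two cases of (6).

In both parts, the argument of Section 5.2 then contradicts Hypothesis 2. ∎
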